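# The Deterministic Competitive Ratio of Undirected Online Multicut Is $O(\log n+\log^2 k)$

Claude

*Autonomous unpublished manuscript*

In the online multicut problem, an $n$-vertex graph with edge costs is known in advance and $k$ vertex pairs arrive one at a time. Each pair must be disconnected on arrival by irrevocably buying edges. Alon, Awerbuch, Azar, Buchbinder and Naor showed that the fractional problem has competitive ratio $\Theta(\log n)$. For the integral problem in undirected graphs they obtained the deterministic ratio $O(\log^3 n\log\log n)$.

For undirected graphs we give a deterministic $O(\log n+\log^2k)$-competitive algorithm, and a randomized $O(\log n+\log k\log\log k)$-competitive algorithm against an oblivious adversary. They match the $\Omega(\log n)$ lower bound for up to $2^{O(\sqrt{\log n})}$ and $n^{O(1/\log\log n)}$ pairs, respectively. Both ratios are measured against the integral optimum. Both algorithms need nearly minimum balanced cuts, so we claim polynomial running time for them only on planar graphs.

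We also give a deterministic polynomial-time algorithm for all graphs that is $O(\log n\log k)$-competitive against the fractional optimum. It extends to vertex costs and to symmetric demands in directed graphs.

Additional Key Words and Phrases: Online algorithms, competitive analysis, multicut, generalized cuts

## 1. INTRODUCTION

We study cut problems in which the graph is known from the start and the demands are revealed over time. The input is a graph $G=(V,E)$ with positive edge costs, followed by pairs $(s_1,t_1),\dots,(s_k,t_k)$. When a pair arrives, the algorithm must buy edges whose removal disconnects it. A purchase cannot be undone.

This is the integral form of the *generalized cuts* problem of [Alon et al. 2006], since a demand to separate two sets is a list of pairs. Two difficulties arise. The algorithm does not know where the optimum cuts, which costs a factor of $\Omega(\log n)$ even on a path. It also does not know which demands the optimum serves together. Earlier bounds multiply the losses from these two sources. We show that the losses can be made to add.

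### 1.1 Previous work

Alon et al. [2006] maintain an $O(\log n)$-competitive fractional solution and prove a matching lower bound. Their integral algorithm is deterministic, runs in polynomial time, and uses the tree decomposition of [Harrelson et al. 2003]. Its ratio against the fractional optimum is $O(\log^3n\log\log n)$ in general undirected graphs and $O(\log^2n\log\log n)$ in planar graphs.

Later progress came from better trees. The tree distributions of [Räcke 2008] lead to a randomized ratio of $O(\log^2n)$. A single tree of logarithmic height that preserves cuts within a factor $\alpha$ gives the deterministic ratio $O(\alpha\log n)$ against the integral optimum. Räcke and Shah [2014] achieve $\alpha=O(\log^{3/2}n\log\log n)$ in polynomial time; see [Agassy et al. 2026] and [One Tree 2026] for recent work on such trees. Grids force $\alpha=\Omega(\log n)$, so even the best possible tree yields only $O(\log^2 n)$ through this bound. We know of no published ratio below $O(\log^2n)$ for general graphs, deterministic or randomized.

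Offline, region growing gives an $O(\log k)$-approximation [Garg et al. 1996]. It was applied to symmetric demands in directed graphs in [Klein et al. 1997].

### 1.2 Results

We obtain three algorithms. None needs to know $k$ or the optimal cost.

- A deterministic $O(\log n+\log^2k)$-competitive algorithm for undirected graphs with edge costs, against the integral optimum (Theorem 5).
- A randomized $O(\log n+\log k\log\log k)$-competitive algorithm in the same setting, against an oblivious adversary (Theorem 7).
- A deterministic polynomial-time $O(\log n\log k)$-competitive algorithm against the fractional optimum, for edge costs, vertex costs, or symmetric directed demands (Theorem 10).

The first two algorithms compute balanced cuts within a factor of two of the minimum. This takes polynomial time in planar graphs, and in general graphs we use exhaustive search. Their other steps take polynomial time.

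The first bound is $o(\log^2n)$ whenever $k=n^{o(1)}$. It is $O(\log n)$ for $k\le 2^{O(\sqrt{\log n})}$, so in this range integral solutions attain the ratio that Alon et al. proved for fractional ones. For $k=n^{\Omega(1)}$ our deterministic bounds are $O(\log^2n)$, which an optimal tree would also give for undirected edge costs.

The first two algorithms decompose the graph as demands arrive, to depth $O(\log n)$. In each part they pay a *constant* times the cost of the optimal edges in that part, plus an excess. The excess is proportional to the entropy with which those edges are scattered among the subparts. This entropy sums to roughly $\log k$ over the whole decomposition, whatever its depth.

Several ingredients have earlier counterparts. Charging a cut to the reduction it achieves in a measure goes back to [Seymour 1995]. Cutting off a set that cannot route its flow to uniformly spread sinks resembles expander trimming [Saranurak and Wang 2019]. Moving demand to cluster boundaries is used in [Räcke et al. 2014], and our merging schedule is the binary counter of [Bentley and Saxe 1980]. The third algorithm combines region growing with the multiplicative updates of [Alon et al. 2006; Buchbinder and Naor 2009].

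### 1.3 Organization

Section 2 fixes notation. Section 3 develops the decomposition, proves the deterministic and randomized bounds, and compares them with the lower bound. Section 4 gives the polynomial-time algorithm. Section 5 lists open questions.

## 2. PRELIMINARIES

Until Section 4, $G=(V,E)$ is undirected, has $n$ vertices, and has edge costs $c_e>0$. A demand is a pair of distinct vertices. Repeated demands are ignored, so $k\le n^2$. Logarithms are binary, and in asymptotic bounds we take $n,k\ge4$. Fix a minimum-cost edge set $F^*$ that disconnects all demands, and let $\mathrm{OPT}=c(F^*)$.

For $U\subseteq A\subseteq V$, let $\delta_A(U)$ be the cost of the edges between $U$ and $A\setminus U$. A cut of an $N$-vertex graph is *balanced* if each side has at least $N/20$ vertices. In planar graphs, a balanced cut of at most twice the minimum cost can be found in deterministic polynomial time [Garg et al. 1999].

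A *bundle* is a finite collection of weighted simple paths, each with a first and a last vertex. A path may consist of one vertex. We split weights freely, and call a small portion of weight a *unit*. A bundle is *$(w,\sigma)$-feasible in $A$* if:

- all its paths lie in $G[A]$;
- the paths through any edge $e$ have total weight at most $wc_e$;
- the paths ending at any vertex have total weight at most $\sigma$.

## 3. COMPUTING AN INTEGRAL SOLUTION ONLINE

We first assume that an integer $h\ge2$ is given and that at most $2^h$ demands arrive. The proofs of Theorems 5 and 7 remove this assumption by doubling $h$.

### 3.1 The Decomposition

The algorithm builds a laminar family of vertex sets called *parts*, starting with $V$. A part is *open* when created and may later be *closed*. An open part $C$ has a *body* $A\subseteq C$, initially $C$, and a counter $M$, initially $0$. We write $N=|C|$. The bodies of the open parts partition $V$, and every edge between two bodies has been bought.

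When a part with $N\ge2$ is created, we fix a balanced cut of $G[C]$ whose cost $\kappa$ is at most twice the minimum. There are two operations.

- To *detach* $U\subseteq A$, buy the edges between $U$ and $A\setminus U$, remove $U$ from $A$, and make $U$ a child part if it is nonempty. If now $|A|<19N/20$, close $C$ and make $A$ a child as well.
- To *split* $C$, buy the edges of its fixed cut that lie in $G[A]$, and close $C$. The nonempty intersections of $A$ with the two sides become children.

For $v\in A$, define
$$
\lambda(v)=\min\left\{\frac{\delta_A(X)}{1-3|X|/(2N)}\;:\;v\in X\subseteq A,\ |X|<\frac{2N}3\right\}.
$$
This is a parametric minimum cut computation. If $y\le\lambda(v)$, then $\delta_A(X)+3y|X|/(2N)\ge y$ for every $X\subseteq A$ containing $v$. By the max-flow min-cut theorem, there is then a bundle of weight $y$ that starts at $v$ and is $(1,3y/(2N))$-feasible in $A$.

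When $(s,t)$ arrives, we repeat the following *call* as long as $s$ and $t$ lie in the body of the same open part $C$. A call ends at once if $C$ closes.

> (1) Let $\lambda=\min\{\lambda(s),\lambda(t)\}$, attained by the set $X$. If $\lambda=0$, detach $X$ and end the call.
>
> (2) Let $Y$ be the integer power of two with $\lambda<Y\le2\lambda$. Create an *initial bundle* that is $(2,3Y/(2N))$-feasible in $A$, with weight $Y/2$ starting at each of $s$ and $t$. Add $Y$ to $M$.
>
> (3) If $M>\kappa$, split $C$.
>
> (4) Otherwise, detach $X$ and possibly other sets, by the rule of Section 3.3 or of Section 3.4.

Note that $\delta_A(X)\le Y$. Both rules detach only sets of at most $2N/3$ vertices. Under both, the number of detachments from a part is at most twice the number of calls to it.

Every child therefore has at most $19N/20$ vertices. After a call, $s$ and $t$ lie either in different bodies or in the body of a child. So each demand is disconnected after $O(\log n)$ calls, and each part receives at most $2^h$ calls.

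For the analysis, divide the edges of $G[C]$ into *classes*. If $U_j$ is the $j$th set detached from $C$, class $j$ consists of the edges that lay in the body just before this detachment and have an endpoint in $U_j$. The remaining edges form class $0$. The edges inside any one child belong to a single class. Let $z_j$ be the cost of the edges of $F^*$ in class $j$, and put
$$
z(C)=\sum_jz_j,\qquad H(C)=\sum_{j:\,z_j>0}z_j\log\frac{z(C)}{z_j}.
$$

**Lemma 1.** *Summing over all parts,*
$$
\sum_Cz(C)=O(\log n)\,\mathrm{OPT}\qquad\text{and}\qquad\sum_CH(C)=O(h+\log\log n)\,\mathrm{OPT}.
$$

*Proof.* The parts containing both ends of an edge $e\in F^*$ form a chain $V=C_1\supset\dots\supset C_r$ with $r=O(\log n)$. This gives the first bound.

Let $\zeta_i$ be the value $z_j$ of the class of $e$ in $C_i$, and write $\zeta(e)=\zeta_r$. Since $z(C_{i+1})\le\zeta_i$, the contribution of $e$ to $\sum_CH(C)$ is
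$$
c_e\sum_{i\le r}\log\frac{z(C_i)}{\zeta_i}\le c_e\log\frac{\mathrm{OPT}}{\zeta(e)}.
$$
By concavity of the logarithm,
$$
\sum_CH(C)\le\mathrm{OPT}\cdot\log\sum_{e\in F^*}\frac{c_e}{\zeta(e)}.
$$
Each class contributes at most $1$ to the last sum. There are $O(2^h\log n)$ calls, and hence $O(2^h\log n)$ classes in all. □

Call $C$ *dominated* if some component of $G-F^*$ contains more than $19N/20$ of its vertices. In that case let $K$ be the set of these vertices. At least half the weight of every initial bundle starts outside $K$, because $F^*$ separates $s$ from $t$. Every walk from $C\setminus K$ to $K$ uses an edge of $F^*$.

If $C$ is not dominated, some union of components of $G-F^*$ induces a balanced cut of $C$. Indeed, either one component has at least $N/20$ vertices in $C$, or we can add components until their union first does. Thus
$$
\kappa\le2z(C)\quad\text{if $C$ is not dominated.}\tag{1}
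$$

### 3.2 Advancing a Bundle

The next lemma lowers the congestion of a bundle at the price of one cut.

**Lemma 2.** *Let $\Pi$ be a bundle of weight at most $Y$, let $A\subseteq V$, and let $w,\sigma>0$. In polynomial time we can find a set $U\subseteq A$ with*
$$
w\,\delta_A(U)+\sigma|U|\le Y
$$
*and a bundle $\Pi'$ that is $(w,\sigma)$-feasible in $A$. The bundle $\Pi'$ arises by treating each unit of $\Pi$ in one of two ways:*

1. *The unit is discarded, and its path has no vertex in $A\setminus U$.*
2. *The unit advances to a vertex $v$ of its path and receives a new path starting at $v$. No vertex before $v$ on the old path lies in $A\setminus U$.*

*Proof.* Form a network on $A$ and a sink. Each edge of $G[A]$ carries at most $wc_e$ in either direction, and each vertex of $A$ has an arc of capacity $\sigma$ to the sink. These *shared* links have cost zero.

For each path $P$ of $\Pi$, add a source whose supply is the weight of $P$. Give it an uncapacitated arc to each vertex of $P\cap A$, with cost equal to the position of that vertex on $P$. Give it also an uncapacitated arc of cost $n+1$ to the sink.

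Take an acyclic minimum-cost flow. Flow sent directly to the sink is discarded. The flow on the shared links decomposes into $O(|E|+n)$ paths, which form $\Pi'$.

Let $U$ be the set of vertices of $A$ that cannot reach the sink along shared links with residual capacity. All edges from $U$ to $A\setminus U$ are saturated outward, as are all arcs from $U$ to the sink. Hence $w\delta_A(U)+\sigma|U|$ equals the flow that the sources send into $U$, which is at most $Y$.

Suppose the source of $P$ uses an arc more expensive than its arc to some $u\in P\cap(A\setminus U)$. Cancel a small amount of flow along a route to the sink that begins with the expensive arc. If the amount is small enough, it can be sent instead through $u$ and a residual path of shared links. This lowers the cost, a contradiction. Both conditions follow. □

We say that a discarded unit *traverses* its whole old path, and that an advancing unit traverses the prefix ending at $v$. Every traversed edge has an endpoint outside $A\setminus U$.

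### 3.3 The Deterministic Algorithm

Each part keeps a collection of *current* bundles, which every initial bundle joins on creation. Each bundle has a *size*, a power of two that bounds its weight. The size of an initial bundle is $Y$. Put
$$
w_i=\min\{(i+2)^2,\,h\}\qquad(i\ge0).
$$
Step (4) is performed as follows.

> (a) Detach $X$.
>
> (b) While two current bundles have equal size, *merge* them:
> - Let $Y'$ be the sum of their sizes, and let $i=\lfloor\log(M/Y')\rfloor$.
> - Apply Lemma 2 to their union and the current body, with $w=w_i$ and $\sigma=3Y'/(2N)$.
> - Replace them by the resulting bundle, with size $Y'$, and then detach the resulting set $U$.

Lemma 2 gives $|U|\le2N/3$ and $\delta_A(U)\le Y'/w_i$. The sizes of the current bundles sum to $M$. There are no more merges than calls, as Section 3.1 requires.

In the next two lemmas, $M$ denotes the final value of the counter of $C$.

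**Lemma 3.** *The operations on a part $C$ cost $O(\min\{M,\kappa\})$.*

*Proof.* A split costs at most $\kappa$ and occurs only if $\kappa<M$. Let $M'\le\min\{M,\kappa\}$ be the sum of $Y$ over the calls that reach step (4). The sets $X$ cost at most $M'$ in total.

Fix integers $q$ and $i$. Consider the merges with parameter $i$ that occur while the counter is in $[2^q,2^{q+1})$. Each produces a bundle of size $2^{q-i}$. These bundles descend from disjoint sets of initial bundles, so their sizes sum to at most $2^{q+1}$. There are also at most $2^h$ of them. For fixed $q$, the merges therefore cost at most
$$
2^q\sum_{i\ge0}\min\{2,2^{h-i}\}\left(\frac1{(i+2)^2}+\frac1h\right)=O(2^q).
$$
Summing over $q\le\log M'$ gives $O(M')$. □

**Lemma 4.** *If $C$ is dominated, then $M=O(z(C)+hH(C))$.*

*Proof.* Assume $M>0$, and write $z=z(C)$. Stop the process just after the last initial bundle of $C$ is created and added to the counter. At this moment at most $N/20$ vertices have been detached. Combine all edges of the present body into class $0$. This can only decrease $H(C)$, so it suffices to prove the claim for these classes.

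Say that a bundle is *present at $j\ge1$* if it is current at the $j$th detachment, or is one of the two bundles whose merge causes that detachment. Say that it is *present at $0$* if it is current now. Between calls the current sizes are distinct. Hence, for each $j$, at most two bundles of each size are present, and their sizes sum to at most $2M$.

A bundle of size $Y$ is $(w_i,3Y/(2N))$-feasible in the body at its creation, where $i=\lfloor\log(M/Y)\rfloor$. This holds because the counter only grows and $2\le w_0\le w_1\le\cdots$.

Follow a unit from its initial bundle. Its traversed paths, followed by its current path if it was not discarded, form a walk in $C$. Consider an edge of this walk that comes from a bundle $\Pi$. The edge lay in the body when $\Pi$ was created. If $\Pi$ has been merged, Lemma 2 shows that the edge had left the body by the end of that merge. So, whether $\Pi$ has been merged or is still current, it is present at the class of the edge. For the same reason, a unit discarded from $\Pi$ ends in a set $U_j$ such that $\Pi$ is present at $j$.

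The discarded weight is therefore at most
$$
\sum_{j\ge1}|U_j|\cdot\frac{3}{2N}\cdot2M\le\frac{3M}{20}.
$$
The weight of current paths ending in $C\setminus K$ is at most $(N/20)\cdot3M/(2N)=3M/40$. Weight at least $M/2$ starts outside $K$. Hence walks of total weight at least $M/4$ use an edge of $F^*$.

In a bundle of size $Y$ that is $(w,\sigma)$-feasible, the paths using an edge of $F^*$ in class $j$ have weight at most $\min\{Y,wz_j\}$. Summing over the bundles present at each $j$ gives
$$
\frac M4\le2\sum_j\sum_{i\ge0}\min\{2^{-i}M,\;w_iz_j\}.\tag{2}
$$

In particular $z>0$. If $M\le z$ we are done. Otherwise let $I=\lceil\log(M/z)\rceil$. Since $w_i\le(i+2)^2$, the terms of the double sum with $i<I$ total at most $(I+1)^3z$.

For a fixed $j$ with $z_j>0$, the terms with $i\ge I$ total at most
$$
\sum_{a\ge0}\min\{2^{-a}z,\;hz_j\}\le hz_j\log\frac z{z_j}+4z_j.
$$
Here we used the second entry of the minimum for $a<\lfloor\log(z/z_j)\rfloor$ and the first entry for all other $a$. Thus (2) yields
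$$
\frac M8\le\big((I+1)^3+4\big)z+hH(C).
$$
Finally, $(I+1)^3+4\le M/(16z)+O(1)$, because $M/z>2^{I-1}$. Subtracting $M/16$ from both sides proves the lemma. □

**Theorem 5.** *Online multicut in undirected graphs with edge costs has a deterministic algorithm that is $O(\log n+\log^2k)$-competitive against the integral optimum. It runs in polynomial time apart from computing $2$-approximate minimum balanced cuts of induced subgraphs. In particular, it runs in polynomial time on planar graphs.*

*Proof.* By (1) and Lemmas 3 and 4, every part costs $O(z(C)+hH(C))$. By Lemma 1, a run on at most $2^h$ demands costs
$$
O\big(\log n+h(h+\log\log n)\big)\,\mathrm{OPT}.
$$
For $h\ge\sqrt{\log n}$ this is $O(h^2)\,\mathrm{OPT}$.

Start with $h=\max\{2,\lceil\sqrt{\log n}\rceil\}$. When a run has served $2^h$ demands, double $h$ and start a new run on $G$, keeping all edges already bought. The set $F^*$ is feasible for every run. The bounds form a geometric series, and the last value of $h$ is $O(\sqrt{\log n}+\log k)$. □

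### 3.4 The Randomized Algorithm

With randomization, no bundle needs to be kept between calls. Put $g=\lceil\log h\rceil$ and
$$
v_i=(i+1)\min\{i+1,\,g\}\qquad(i\ge0).
$$
Let $\Pi_0$ be the initial bundle of the call. Step (4) is performed as follows.

> (a) Let $\ell=\lfloor\log(M/Y)\rfloor-7$. Unless $1\le\ell\le h$, go to (d).
>
> (b) For $a=1,\dots,\ell$, apply Lemma 2 to $\Pi_{a-1}$ and $A$, with $w=2^{1-a}$ and $\sigma=3Y/(2N)$. Call the resulting set $S_a$ and the resulting bundle $\Pi_a$.
>
> (c) Detach at most one of these sets, choosing $S_a$ with probability $p_a=2^{-a}/v_{\ell-a}$.
>
> (d) Detach the vertices of $X$ that are still in the body.

The probabilities sum to at most $1$, and $|S_a|\le2N/3$. Since $\delta_A(S_a)\le2^{a-1}Y$, the expected cost of step (4) is at most $Y+Y\sum_{i<h}1/v_i=O(Y)$. Accounting for a split as in Lemma 3, the expected cost of a part is $O(\mathbf E[\min\{M,\kappa\}])$, where $M$ is the final counter.

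The adversary is oblivious, so $F^*$ is fixed. Expectations concerning a part are conditioned on the history up to its creation.

**Lemma 6.** *If $C$ is dominated, then $\mathbf E[M]=O(z(C)+g\,\mathbf E[H(C)])$.*

*Proof.* Write $z=z(C)$. For $S\subseteq A$, let $z_A(S)$ be the cost of the edges of $F^*$ in $G[A]$ that have an endpoint in $S$. For a call that performs (b), put
$$
q_a=\min\{Y,\;2^{2-a}z_A(S_a)\}+\frac{3Y|S_a|}{2N}.
$$
The first term bounds the weight that traverses an edge of $F^*$ in the $a$th application of Lemma 2. The second bounds the weight discarded there. In $\Pi_\ell$, weight at most $2^{1-\ell}z$ uses $F^*$, and weight at most $3Y/40$ ends outside $K$. Hence
$$
\frac Y2\le\sum_{a=1}^{\ell}q_a+2^{1-\ell}z+\frac{3Y}{40}.\tag{3}
$$
The same argument for $\Pi_0$ alone gives $Y/2\le2z+3Y/40$. So every initial bundle has $Y\le5z$, and we may assume $z>0$.

Say that a call is *counted* if it reaches step (4) with counter at least $2^{12}z$ and with $\ell\le h$. The other calls contribute little to $M$. Those with a smaller counter contribute at most $2^{12}z$, and a call that splits contributes at most $5z$. Those with $\ell>h$ contribute at most $2^h\cdot2^{-h-8}M$. Thus the counted calls contribute at least $M/2-O(z)$.

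In a counted call we have $\ell\ge1$ and $2^{1-\ell}z\le Y/8$. By (3), $\sum_aq_a\ge Y/4$. Give the call a *score* of $q_a/p_a$ if it chooses $S_a$, and zero if it chooses no set. Given the past, its expected score is at least $Y/4$. The total score $Q$ of the counted calls therefore satisfies
$$
\mathbf E[Q]\ge\mathbf E[M]/8-O(z).\tag{4}
$$

We now bound $Q$ in every outcome. We may assume that some call is counted, so $\rho=\log(M/z)$ is positive. Suppose a counted call chooses $S_a$, and that this is the $j$th detached set $U_j$. With $i=\ell-a$ we have $2^aY\le2^{-i-7}M$, so its score is at most
$$
v_i\min\{2^{-i}M,\;4z_j\}+v_i2^{-i-7}M\cdot\frac{3|U_j|}{2N}.
$$
We have $v_i2^{-i}\le9/4$ and $\sum_j|U_j|\le N$. So the second terms sum to at most $M/32$.

For the first term, assume $z_j>0$ and let $I=\lceil\log(M/z_j)\rceil$. We have $v_i\le v_I$ for $i\le I$, and $v_i\le(i-I+1)^2v_I$ for $i>I$. In both cases the term is at most $4z_jv_I$.

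Moreover, $I+1\le\rho+2+\log(z/z_j)$. If $\log(z/z_j)\le\rho+2$, then $v_I\le4(\rho+2)^2$. Otherwise $v_I\le2g\log(z/z_j)$. Consequently
$$
Q\le\frac M{32}+16(\rho+2)^2z+8gH(C)\le\frac M{16}+O(z)+8gH(C).
$$
Taking expectations and using (4) proves the lemma. □

**Theorem 7.** *Online multicut in undirected graphs with edge costs has a randomized algorithm that is $O(\log n+\log k\log\log k)$-competitive against the integral optimum and an oblivious adversary. Its running time is as in Theorem 5.*

*Proof.* By (1) and Lemma 6, each part has expected cost $O(z(C)+g\,\mathbf E[H(C)])$. Lemma 1 holds in every outcome. So a run has expected cost $O(\log n+(h+\log\log n)\log h)\,\mathrm{OPT}$.

Start with the least $h\ge2$ such that $h\log h\ge\log n$, and double $h$ as before. Each run has expected cost $O(h\log h)\,\mathrm{OPT}$, and the bound for the last run dominates the sum. □

### 3.5 Lower Bounds

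Lemma 6 of [Alon et al. 2006] and its proof show that, on a path, at most $\log n+1$ demands force ratio $\Omega(\log n)$ against the integral optimum. This holds even for randomized fractional algorithms and an oblivious adversary. Together with Theorems 5 and 7, it gives the following.

**Corollary 8.** *Consider undirected online multicut with at most $k$ demands, where $k\ge\log n+1$. Measure cost against the integral optimum and allow unlimited computation. The best deterministic ratio is $\Theta(\log n)$ for $k\le2^{O(\sqrt{\log n})}$. The best randomized ratio against an oblivious adversary is $\Theta(\log n)$ for $k\le n^{O(1/\log\log n)}$.*

## 4. A POLYNOMIAL-TIME ALGORITHM FOR ALL GRAPHS

Let $G$ now be directed, with arc costs in $(0,\infty]$. A *symmetric demand* $(s,t)$ requires that $s$ and $t$ lie in different strong components once the bought arcs are removed. A fractional solution assigns lengths $x^*_e\ge0$, zero on arcs of infinite cost, so that $d(s,t)+d(t,s)\ge1$ for every demand. We assume that one exists, and write $\mathrm{OPT}_f$ for the least value of $\sum_ec_ex^*_e$. All such sums range over arcs of finite cost.

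This model contains both undirected problems, with no increase in the fractional optimum.

- For edge costs, replace each edge by two opposite arcs of the same cost, and buy the edge when either arc is bought. A fractional multicut gives each arc half the length of its edge.
- For vertex costs, every $s$–$t$ path, endpoints included, must contain a bought vertex. Replace $v$ by an arc $v^-v^+$ of cost $c_v$. Replace each edge $uv$ by arcs $u^+v^-$ and $v^+u^-$ of infinite cost, and use the demand $(s^-,t^+)$.

The algorithm keeps lengths $x_e$, initially zero. Let $W=\sum_ec_ex_e$. Suppose the $j$th demand $(s,t)$ lies in one strong component $C$ of the unbought arcs. Below, distances and balls refer to the unbought arcs inside $C$. We write $\mathrm{vol}(B)$ for the sum of $c_ex_e$ over those of these arcs whose tail is in $B$.

> (1) While $d(s,t)<1$ and $d(t,s)<1$, perform an *augmentation*:
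> - Take a shortest path in each direction. Let $P$ be the set of their arcs of finite cost, and let $y=\min_{e\in P}c_e$.
> - For each $e\in P$, increase $x_e$ by $(x_e+1/n)\,y/c_e$.
>
> (2) Say $d(s,t)\ge1$. The sets $\{v:d(s,v)<1/2\}$ and $\{v:d(v,t)<1/2\}$ are disjoint, so one has at most $|C|/2$ vertices. Assume it is the first; otherwise reverse all arcs and exchange $s$ and $t$ for step (3).
>
> (3) Choose a ball $B=\{v:d(s,v)\le r\}$ with $0\le r<1/2$ whose outgoing arcs cost at most
> $$2\ln\big(1+(j+1)^2\big)\left(\mathrm{vol}(B)+\frac W{(j+1)^2}\right).$$
> Buy these arcs, and halve the length of every arc counted in $\mathrm{vol}(B)$.

The ball exists by the usual region-growing argument. Define
$$
f(r)=\frac{W}{(j+1)^2}+\sum_{e=(u,v)}c_e\min\{x_e,\max\{0,r-d(s,u)\}\},
$$
summing over the unbought arcs inside $C$. Almost everywhere, $f'(r)$ is at least the cost of the arcs leaving the ball of radius $r$. Also $f(0)>0$ and $f(1/2)/f(0)\le1+(j+1)^2$. Averaging $f'/f$ over $(0,1/2)$ gives a suitable radius.

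Halving the lengths pays for the cut. It also undoes part of the multiplicative updates, but it does so rarely.

**Lemma 9.** *The sum $\Lambda$ of the values $y$ over all augmentations is $O(\log n)\,\mathrm{OPT}_f$. There are $O(|E|\log n)$ augmentations.*

*Proof.* Whenever $x_e$ is halved, the strong component of the tail of $e$ loses at least half its vertices. This happens at most $\log n$ times.

The quantity $x_e+1/n$ starts at $1/n$ and never exceeds $2(1+1/n)$. A halving divides it by at most $2$. An augmentation with $e\in P$ multiplies it by $1+y/c_e\ge2^{y/c_e}$. Hence
$$
\sum_{\text{augmentations with }e\in P}\frac y{c_e}\le\log(2n+2)+\log n.\tag{5}
$$
Let $x^*$ be an optimal fractional solution. Every set $P$ satisfies $\sum_{e\in P}x^*_e\ge1/2$. Multiplying (5) by $c_ex_e^*$ and summing over $e$ proves the first claim. The second follows from (5), since each augmentation has an arc with $y=c_e$. □

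**Theorem 10.** *There is a deterministic polynomial-time algorithm that is $O(\log n\log k)$-competitive against the fractional optimum for online multicut with symmetric directed demands. The same holds for undirected online multicut with edge costs or vertex costs.*

*Proof.* Step (3) satisfies the demand. In an augmentation, $P$ has length less than $2$ and fewer than $2n$ arcs, so $W$ increases by at most $4y$. Thus $W\le4\Lambda$ throughout. Step (3) decreases $W$ by $\mathrm{vol}(B)/2$, so the volumes of all chosen balls sum to at most $8\Lambda$. The total cost is at most
$$
O(\log k)\Big(8\Lambda+4\Lambda\sum_{j\ge1}(j+1)^{-2}\Big)=O(\Lambda\log k).
$$
Lemma 9 gives the ratio and the running time. □

## 5. CONCLUDING REMARKS

For undirected multicut measured against the integral optimum, we have shown that integral solutions lose only an additive $O(\log^2k)$ beyond the $O(\log n)$ ratio of the fractional problem.

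Two questions remain open. The first is whether Theorems 5 and 7 can be achieved in polynomial time on all graphs, or against the fractional optimum. The only obstacle to polynomial running time in our algorithms is the balanced cut used in (1).

The second concerns $k=n^{\Omega(1)}$. There the deterministic ratio lies between $\Omega(\log n)$ and $O(\log^2n)$, and the randomized ratio lies between $\Omega(\log n)$ and $O(\log n\log\log n)$.

## REFERENCES

Agassy, D., Dorfman, D., and Kaplan, H. 2026. Improved tree sparsifiers in near-linear time. In *ICALP*. arXiv:2511.06574.

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. 2006. A general approach to online network optimization problems. *ACM Transactions on Algorithms 2*, 640–660.

Bentley, J. L. and Saxe, J. B. 1980. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms 1*, 301–358.

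Buchbinder, N. and Naor, J. 2009. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research 34*, 270–286.

Garg, N., Saran, H., and Vazirani, V. V. 1999. Finding separator cuts in planar graphs within twice the optimal. *SIAM J. on Computing 29*, 159–179.

Garg, N., Vazirani, V. V., and Yannakakis, M. 1996. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. on Computing 25*, 235–251.

Harrelson, C., Hildrum, K., and Rao, S. 2003. A polynomial-time tree decomposition to minimize congestion. In *SPAA*. 34–43.

Klein, P. N., Plotkin, S. A., Rao, S., and Tardos, É. 1997. Approximation algorithms for Steiner and directed multicuts. *Journal of Algorithms 22*, 241–269.

[One Tree 2026] One tree for all cuts: Tight bounds and polynomial-time constructions. Preprint, arXiv:2612.47002.

Räcke, H. 2008. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*. 255–264.

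Räcke, H. and Shah, C. 2014. Improved guarantees for tree cut sparsifiers. In *ESA*. 774–785.

Räcke, H., Shah, C., and Täubig, H. 2014. Computing cut-based hierarchical decompositions in almost linear time. In *SODA*. 227–238.

Saranurak, T. and Wang, D. 2019. Expander decomposition and pruning: Faster, stronger, and simpler. In *SODA*. 2616–2635.

Seymour, P. D. 1995. Packing directed circuits fractionally. *Combinatorica 15*, 281–288.
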